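# The Number of Price Broadcasts Needed to Solve a Monotone Mean Field Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many prices a coordinator must broadcast to find an approximate equilibrium of a mean field game in a Hilbert space, when the agents reply with best responses. The agents have private convex costs and bounded strategy sets. The coupling is known, monotone and Lipschitz, but need not come from a social welfare function. We give a primal-dual algorithm that makes every agent's regret at most $\epsilon$ in $O(\epsilon^{-2})$ rounds, and in $O(\epsilon^{-1})$ rounds if the coupling is cocoercive. Neither bound depends on the dimension or the number of agents. For each such coupling that acts pointwise in time, we then determine the best accuracy attainable in $n$ rounds, in the worst case over agents and horizons. It is $\omega(n^{-1/2})$ for an explicit modulus $\omega$ of the coupling, up to a factor $O(\log^3 n)$, and up to constants when $\omega$ is comparable to a power. Every exponent between $\epsilon^{-1}$ and $\epsilon^{-2}$ occurs.

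## I. Introduction

In many mean field games, agents affect one another only through a price determined by their average behavior. This suggests a decentralized way to compute an equilibrium: a coordinator announces a price, observes the best responses, and revises the price. Such schemes are standard in electric vehicle charging [3], [4]. Li, Zhang and Zhao [1], [2] showed that when the coupling is the gradient of a convex function, the equilibrium solves a social welfare problem and these schemes are primal-dual methods for it. They proposed using this connection to design faster algorithms. Their work leaves open how fast a price scheme can be, and how much of its speed is due to the welfare function.

When a convex welfare function exists, conditional gradient methods make the average regret at most $\epsilon$ in $O(1/\epsilon)$ rounds [5], [6]. Lower bounds of order $1/\epsilon$ and $1/\epsilon^2$ are known for particular quadratic and bilinear problems [5], [7]. Less is known for general monotone couplings. Juditsky and Nemirovski [8] obtain $O(1/\epsilon^2)$ linear minimizations for the weak (Minty) gap, but the standard conversion of that gap into regret loses a square root. Recent mean field algorithms also pass through the weak gap, and use proximal steps [9]. The Frank-Wolfe rates for saddle problems in [10] need additional curvature and geometric conditions. The method of [11] uses $\tilde O(1/\epsilon^2)$ linear minimizations for convex-strongly concave problems. The $O(1/t)$ rate of fictitious play in [12] concerns continuous time.

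This paper makes three contributions, all for convex agents with bounded strategy sets and a monotone Lipschitz coupling. First, we show that $O(1/\epsilon^2)$ rounds suffice to bound the regret of every agent, and that $O(1/\epsilon)$ rounds suffice for cocoercive couplings, including all strongly monotone ones. To our knowledge, these bounds are new even for a single agent, where they concern the strong gap of a variational inequality with a linear minimization oracle. Second, for every coupling that acts pointwise in time, we prove a lower bound that matches the algorithm up to logarithmic factors, and up to constants for power-law moduli. Third, we deduce that among such couplings, the rate of social welfare optimization is attainable exactly for the cocoercive ones.

The algorithm restarts the primal-dual iteration of [1] in stages. In later stages, an agent with small regret moves only a small fraction of the way toward its best response. This inertia removes the square-root loss.

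We count rounds of communication rather than the coordinator's computation. The lower bounds allow arbitrary convex agents and long horizons. They do not cover methods such as ADMM, in which agents solve proximal problems.

Section II states the problem. Section III gives the algorithm, and Section IV characterizes the optimal number of rounds. Section V relates the result to social welfare, and Section VI works out examples.

## II. Problem Formulation

### A. The Mean Field Game

Let $\mathcal X$ be a real Hilbert space with inner product $x\cdot y$. Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i$ and pays

$$V_i(x_i)+F(m)\cdot x_i+G(m),\qquad m=\frac1N\sum_{i=1}^N x_i .$$

The following assumptions are in force throughout.

**Assumption 1.** Each $\mathcal X_i$ is a nonempty convex subset of $\{\|x\|\le 1/2\}$, and $V_i:\mathcal X_i\to\mathbb R$ is convex. For each price $y\in\mathcal X$, the function $V_i(x)+y\cdot x$ has a minimizer, called a best response.

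**Assumption 2.** The map $F:\mathcal X\to\mathcal X$ is $L$-Lipschitz and monotone, i.e., $(F(a)-F(b))\cdot(a-b)\ge0$ for all $a,b$.

The radius $1/2$ is a normalization. Define the regret of $x\in\mathcal X_i$ at price $y$ by

$$r_i(x,y)=\max_{v\in\mathcal X_i}\big[V_i(x)-V_i(v)+y\cdot(x-v)\big].$$

It is nonnegative, convex in each argument, and $1$-Lipschitz in $y$. If $v$ is a best response to $y$, then $x-v$ is a subgradient with respect to $y$.

**Definition 1.** A feasible profile is an *$\epsilon$-equilibrium* if $r_i(x_i,F(m))\le\epsilon$ for every $i$.

For $\epsilon=0$, these are the mean field equations of [1]. A unilateral deviation moves $m$ by at most $1/N$. Hence, if $G$ is $L_G$-Lipschitz on the ball of radius $1/2$, an agent's largest gain from deviating differs from its regret by at most $(L+L_G)/N$. Our upper and lower bounds therefore apply to $\epsilon$-Nash equilibria, up to this term.

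### B. Examples

*1) Pointwise couplings.* Let $\mathcal X=L^2([0,1];E)$ for a separable Hilbert space $E$, and let $F(m)(s)=f(m(s))$, where $f:E\to E$ is monotone and Lipschitz. We call such an $F$ *pointwise*. Discrete-time games correspond to step functions. The charging game in [1] has an affine scalar $f$.

*2) Stochastic agents.* For the controlled stochastic systems of [1], take $x_i$ to be the expected trajectory and $V_i(x_i)$ the least expected private cost of producing it. Provided the minima are attained, the mean field equations take the form above.

### C. Price Protocols

The coordinator knows $F$ but not the agents. In each round it broadcasts one price, and every agent returns a best response, with ties broken by a fixed unknown rule. Agents may also report their costs at convex combinations of their past responses. Finally, the coordinator outputs a profile.

Let $e_n(F)$ be the infimum of all $\epsilon$ with the following property: for each $N$, some randomized protocol with at most $n$ rounds outputs an $\epsilon$-equilibrium with probability at least $2/3$ on every population satisfying Assumption 1.

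We will describe $e_n(F)$ through the modulus

$$\omega(t)=\sup_{\|a\|,\|b\|\le 8}\Big[t\|F(a)-F(b)\|-(F(a)-F(b))\cdot(a-b)\Big],\qquad t\ge0. \tag{1}$$

This function is convex and nondecreasing, and $0\le\omega(t)\le16Lt$. The coupling is *cocoercive* with constant $L$ if

$$\|F(a)-F(b)\|^2\le L\,(F(a)-F(b))\cdot(a-b)\quad\text{for all }a,b.$$

In that case $\omega(t)\le Lt^2/4$.

## III. Computing the Equilibrium via Primal-Dual with Inertia

### A. Certificates

The algorithm maintains a profile $x$, with mean $m$, and a finitely supported random vector $Z$ in $\mathcal X$. The latter records past decisions of a virtual supplier. Put

$$y=\mathbb EF(Z),\qquad \operatorname{cov}(Z)=\mathbb E\big[F(Z)\cdot(Z-\mathbb EZ)\big].$$

For every $a\in\mathcal X$,

$$\mathbb E\big[(F(a)-F(Z))\cdot(a-Z)\big]=(F(a)-y)\cdot(a-\mathbb EZ)+\operatorname{cov}(Z). \tag{2}$$

This identity underlies the transportation formula of [13]. Averaging it over an independent copy $a$ of $Z$ shows that $\operatorname{cov}(Z)\ge0$.

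**Definition 2.** For $\delta,t>0$ and $\tau\ge0$, the pair $(x,Z)$ has *type* $(\delta,\tau,t)$ if

$$\frac1N\sum_i\big(r_i(x_i,y)-\tau\big)_++\operatorname{cov}(Z)\le\delta,\qquad\|m-\mathbb EZ\|\le t .$$

**Lemma 1.** *From a pair of type $(\delta,\tau,t)$, one further round produces a $(\tau+Lt+4\sqrt{L\delta})$-equilibrium.*

*Proof.* Let $g=F(\mathbb EZ)-y$ and $a=\mathbb EZ-g/(2L)$. Lipschitz continuity gives $(F(a)-y)\cdot g\ge\|g\|^2/2$. The left side of (2) is nonnegative, so $\|g\|^2\le4L\delta$.

Broadcast $y$, and let every agent whose regret exceeds $\tau+\sqrt{L\delta}$ switch to its best response. At most a fraction $\sqrt{\delta/L}$ of the agents switch. The new mean $\hat m$ therefore satisfies $\|F(\hat m)-y\|\le Lt+3\sqrt{L\delta}$. The claim follows because regret is $1$-Lipschitz in the price. ∎

Lemma 1 requires $\delta$ of order $\epsilon^2/L$, but it tolerates $\tau$ of order $\epsilon$. We now show how to halve $\delta$ cheaply in exchange for a small increase in $\tau$.

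### B. One Stage

A stage starts from a pair $(x,Z)$ of type $(\delta,\tau,t)$. It has parameters $\alpha$ and $t'$ with $0<t'\le t\le\alpha\le1$. Set $\sigma=\delta/\alpha$ and

$$\psi(r)=\begin{cases}0,&r<\tau,\\ \min\{1,\alpha e^{(r-\tau)/\sigma}\},&r\ge\tau,\end{cases}\qquad \Psi(r)=\int_0^r\psi(s)\,ds .$$

An agent with regret $r$ will move the fraction $\psi(r)$ toward its best response. The function $\Psi$ is convex and nondecreasing. For $r\ge0$,

$$\Psi(r)\le r\psi(r),\qquad \psi(r)\le\alpha+\frac{\Psi(r)}{\sigma},\qquad r-\tau-\sigma\ln\frac1\alpha\le\Psi(r)\le(r-\tau)_+ . \tag{3}$$

The second inequality holds because $\Psi=\sigma(\psi-\alpha)$ on the exponential part.

Let $B$ be the closed ball with center $m$ and radius $7\alpha$. Set

$$y_0=\mathbb EF(Z),\qquad \eta=\frac{\delta}{24\alpha^2},\qquad n=\big\lceil30000(\alpha/t')^2\big\rceil .$$

For $j=0,\dots,n-1$, perform the following steps. The profile $x$ stays fixed during the stage.

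1. Broadcast $y_j$. Agent $i$ finds a best response $v_{ij}$ and forms
$$r_{ij}=r_i(x_i,y_j),\qquad x_{ij}=x_i+\psi(r_{ij})(v_{ij}-x_i).$$
The coordinator needs only the averages $d_j=\frac1N\sum_ix_{ij}$ and $H_j=\frac1N\sum_i\Psi(r_{ij})$.

2. The coordinator finds $z_j\in B$ such that $\nu_j=y_j-F(z_j)$ satisfies
$$\nu_j\cdot(z_j-z)\ge-\delta/8\quad\text{for all }z\in B. \tag{4}$$

3. With $g_j=d_j-z_j$ and $w_j=(8+H_j/\delta)^{-1}$, set $y_{j+1}=y_j+\eta w_jg_j$.

Step 2 involves no agent. It is solvable even with zero tolerance, since a continuous monotone variational inequality on a closed ball of a Hilbert space has a solution [14].

Let $W=\sum_jw_j$, and write $\langle\cdot\rangle$ for the average over $j$ with weights $w_j/W$. The stage returns the profile $x_i'=\langle x_{ij}\rangle$, whose mean is $m'=\langle d_j\rangle$. It also returns the random vector $Z'$ that takes the value $z_j$ with probability $w_j/W$.

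**Lemma 2.** *Suppose that for every $a\in B$ and every value $b$ of $Z$,*

$$2t\|F(a)-F(b)\|\le(F(a)-F(b))\cdot(a-b)+\delta. \tag{5}$$

*Then $(x',Z')$ has type $\big(\delta/2,\ \tau+2\sigma\ln(1/\alpha),\ t'\big)$, and $\|Z'-m'\|\le12\alpha$.*

*Proof.* The function $H(u)=\frac1N\sum_i\Psi(r_i(x_i,u))$ is convex. At $y_j$ it has value $H_j$ and subgradient $m-d_j$. By (3),

$$H_0+\operatorname{cov}(Z)\le\delta,\qquad\|d_j-m\|\le\alpha(1+H_j/\delta). \tag{6}$$

Thus $\|w_jg_j\|\le\alpha$. Expanding the square gives, for every $u\in\mathcal X$,

$$w_jg_j\cdot(u-y_j)\le\frac{\|u-y_j\|^2-\|u-y_{j+1}\|^2}{2\eta}+\frac\delta{48}. \tag{7}$$

*Step 1: the prices stay near $y_0$.* Average (5) over $b=Z$, with $a=z_j$. Using (2), Jensen's inequality and $\|m-\mathbb EZ\|\le t$, we obtain

$$(z_j-m)\cdot(F(z_j)-y_0)\ge t\|F(z_j)-y_0\|-\delta-\operatorname{cov}(Z).$$

Since $B$ contains the ball of radius $t$ about $m$, (4) gives

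$$(z_j-m)\cdot\nu_j\ge t\|\nu_j\|-\delta/8 .$$

Convexity of $H$ gives $(m-d_j)\cdot(y_j-y_0)\ge H_j-H_0$. Adding these three inequalities and using (6),

$$g_j\cdot(y_0-y_j)\ge H_j+t\|y_j-y_0\|-3\delta. \tag{8}$$

If $\|y_j-y_0\|\ge4\delta/t$, then $w_jg_j\cdot(y_0-y_j)\ge w_j(H_j+\delta)\ge\delta/8$. By (7), the next update then decreases the distance to $y_0$. Every update has length at most $\eta\alpha\le\delta/t$. Hence

$$\|y_j-y_0\|\le5\delta/t\qquad(0\le j\le n). \tag{9}$$

*Step 2: supply nearly equals demand.* Sum (7) with $u=y_0$ and apply (8) to get

$$\sum_jw_j(H_j-3\delta)\le n\delta/48 .$$

By the definition of the weights, $\sum_jw_j(H_j+8\delta)=n\delta$. Subtracting gives $11W\ge47n/48$. Consequently,

$$W\ge n/12,\qquad\langle H_j\rangle\le4\delta,\qquad\eta W\ge100\,\delta/t'^2. \tag{10}$$

By (6), $\|m'-m\|\le5\alpha$. This proves $\|Z'-m'\|\le12\alpha$. With $\bar z=\mathbb EZ'$, the price updates telescope to give

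$$\|m'-\bar z\|=\frac{\|y_n-y_0\|}{\eta W}\le\frac{t'^2}{20t}\le t' .$$

In particular $\|\bar z-m\|\le6\alpha$, so $B$ contains the ball of radius $\alpha$ about $\bar z$.

*Step 3: the aggregate error is halved.* Put $\bar y=\langle y_j\rangle$ and $\bar\nu=\langle\|\nu_j\|\rangle$. Summing (7) with $u=\bar y$, and using (9) and (10), gives

$$\langle g_j\cdot(\bar y-y_j)\rangle\le\delta/8+\delta/4 .$$

The left side equals

$$\langle(m-d_j)\cdot(y_j-\bar y)\rangle+\operatorname{cov}(Z')+\langle\nu_j\cdot(z_j-\bar z)\rangle .$$

By (4) and Step 2, the last term is at least $\alpha\bar\nu-\delta/8$. Define $\gamma_i=\langle(x_i-x_{ij})\cdot(y_j-\bar y)\rangle$. We have shown that

$$\frac1N\sum_i\gamma_i+\operatorname{cov}(Z')+\alpha\bar\nu\le\frac\delta2. \tag{11}$$

*Step 4: individual regrets.* Fix $i$ and let $\bar r=r_i(x_i,\bar y)$. The convex function $\Psi(r_i(x_i,\cdot))$ has subgradient $x_i-x_{ij}$ at $y_j$. The subgradient inequality and Jensen's inequality give

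$$\gamma_i\ge\langle\Psi(r_{ij})\rangle-\Psi(\bar r)\ge0. \tag{12}$$

Since $v_{ij}$ is a best response to $y_j$,

$$r_i(v_{ij},\bar y)=\bar r-r_{ij}+(x_i-v_{ij})\cdot(y_j-\bar y).$$

Convexity in the strategy, followed by (3) and (12), now yields

$$
\begin{aligned}
r_i(x_i',\bar y)&\le\bar r-\langle\psi(r_{ij})r_{ij}\rangle+\gamma_i\\
&\le\bar r-\Psi(\bar r)+\gamma_i\\
&\le\tau+\sigma\ln(1/\alpha)+\gamma_i .
\end{aligned}
$$

The new price $y'=\mathbb EF(Z')$ is within $\bar\nu$ of $\bar y$. All terms in (11) are nonnegative, so $\bar\nu\le\sigma$. Therefore

$$\bar\nu=\alpha\bar\nu+(1-\alpha)\bar\nu\le\alpha\bar\nu+\sigma\ln(1/\alpha).$$

It follows that

$$\big(r_i(x_i',y')-\tau-2\sigma\ln(1/\alpha)\big)_+\le\gamma_i+\alpha\bar\nu .$$

Averaging over $i$ and applying (11) finishes the proof. ∎

### C. The Complete Algorithm

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le L$, and put $\Lambda=\log(2L/\epsilon)$. There are deterministic protocols with the following guarantees, where $C$ is absolute and $C_p$ depends only on $p$.*

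*(i) A $C\epsilon$-equilibrium is found in at most $C(L/\epsilon)^2$ rounds.*

*(ii) If $\omega(t)\le Lt^p$ on $[0,1]$ for some $p\in(1,2]$, a $C_p\epsilon$-equilibrium is found in at most $C_p(L/\epsilon)^{2/p}$ rounds.*

*(iii) If $\omega(2t)\le\epsilon$ for some $t\in(0,1]$, a $C\Lambda^2\epsilon$-equilibrium is found in at most $C\Lambda/t^2$ rounds.*

*Proof.* Let $K=\lceil\log_2(62L/\epsilon)\rceil$. For $-K\le k\le2K$, set

$$\delta_k=\epsilon2^{-k},\qquad\alpha_k=\min\{1,2^{-\beta k}\}.$$

Set $t_{-K}=1$, and choose $\beta$ and the remaining $t_k$ as follows.

| Case | $\beta$ | $t_k$ |
|---|---|---|
| (i) | $3/4$ | $\min\{\alpha_k,\ \delta_k/(62L\alpha_k)\}$ |
| (ii) | $(p+1)/(2p)$ | $\frac12\min\{\alpha_k,\ (\delta_k/L)^{1/p}\}$ |
| (iii) | $1$ | $t\alpha_k$ |

In each case $t_{k+1}\le t_k\le\alpha_k\le2\alpha_{k+1}$.

Begin with $Z\equiv0$ and the best responses to $F(0)$. This pair has type $(\delta_{-K},0,1)$. For $k=-K,\dots,2K-1$, run a stage with $(\delta,\alpha,t,t')=(\delta_k,\alpha_k,t_k,t_{k+1})$.

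We verify (5) inductively. The points $a,b$ in (5) have norm at most $8$, so it holds whenever $\omega(2t_k)\le\delta_k$. They also satisfy $\|a-b\|\le31\alpha_k$. This is clear in the first stage, and in later stages Lemma 2 gives $\|a-b\|\le7\alpha_k+12\alpha_{k-1}$. Thus (5) also holds whenever $62L\alpha_kt_k\le\delta_k$. The latter condition covers the first stage and case (i). The former covers the other stages in cases (ii) and (iii), using convexity of $\omega$ in case (iii).

At the end, $\delta_{2K}\le\epsilon^2/L$ and $t_{2K}\le2^{-K}\le\epsilon/L$. Stages with $\alpha_k=1$ do not increase $\tau$, so its final value is

$$\tau=2\epsilon\beta\ln2\sum_{k=1}^{2K-1}k\,2^{-(1-\beta)k}.$$

In the three cases this is at most $C\epsilon$, $C_p\epsilon$ and $C\Lambda^2\epsilon$, respectively. Lemma 1 gives the stated accuracy.

The number of rounds is $O\big(\sum_{k>-K}(\alpha_k/t_k)^2\big)$. In the three cases, $\alpha_k/t_k$ equals

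$$\max\Big\{1,\frac{62L}{\epsilon}\,2^k\alpha_k^2\Big\},\qquad 2\max\Big\{1,\Big(\frac L\epsilon\Big)^{1/p}2^{k/p}\alpha_k\Big\},\qquad\frac1t .$$

The factor $2^k\alpha_k^2$ in case (i) decays geometrically in $|k|$ because $\beta>1/2$. So does $2^{k/p}\alpha_k$ in case (ii), because $\beta>1/p$. There are $3K=O(\Lambda)$ stages, and summation gives the three bounds. ∎

**Remark 1.** Take $N=1$ and $V_1=0$ on a closed convex set $\mathcal K$ of diameter $D$. After rescaling, Theorem 1 finds $x\in\mathcal K$ with $\max_{v\in\mathcal K}F(x)\cdot(x-v)\le\epsilon$ using $O((LD^2/\epsilon)^2)$ linear minimizations, for $\epsilon\le LD^2$. If $F$ is cocoercive with constant $L$, the count is $O(LD^2/\epsilon)$. No curvature, polyhedrality or interior solution is required.

**Remark 2.** Averaging responses to dual iterates is the idea of [8]. Successive localization is reminiscent of recursive regularization [15] and of contracting-point methods [16]. Here the localization needs only ordinary best responses, and the dependence of $\psi$ on each agent's own regret gives the guarantee for every agent.

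## IV. Characterizing the Optimal Number of Rounds

We now show that $\omega$ also gives a lower bound for each pointwise coupling. As in [5], [7], the underlying fact is that convex combinations of a few nearly orthogonal vectors cannot be small.

**Theorem 2.** *Let $F$ be a pointwise monotone Lipschitz coupling. For all $n\ge1$,*

$$e_n(F)\ge\omega(n^{-1/2})/11000 .$$

*The bound holds for each $N$, already for identical discrete-time agents with linear costs and polyhedral strategy sets, provided the horizon may depend on $n$.*

*Proof.* Let $t=n^{-1/2}$, and assume $\omega(t)>0$. By density, there are step functions $a,b$ on a uniform grid, of norm at most $8$, such that $\Delta=F(a)-F(b)$ satisfies

$$t\|\Delta\|-\Delta\cdot(a-b)\ge\omega(t)/2. \tag{13}$$

Put $u=\Delta/\|\Delta\|$.

*Construction.* Divide $[0,1]$ into $52^2T$ equal blocks, with $T$ chosen below. After rescaling time, each block of a trajectory is an element of $\mathcal X$. Inner products are averages over blocks, and $F$ acts block by block.

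For $\lambda\in[0,1]^T$ and $\xi\in[-1,1]^T$, let $x(\lambda,\xi)$ equal

$$b+\lambda_l(a-b)+18\,\xi_lu$$

on block $l\le T$, and zero on the other blocks. Its norm is at most $26/52=1/2$. Every agent has cost $V(x)=-c\cdot x$, where $c$ equals $(F(a)+F(b))/2$ on each block. We reveal $V$ to the coordinator, so cost reports add no information.

Let $M=20n$, and draw $\xi^1,\dots,\xi^M$ independently and uniformly from $[-1,1]^T$. Let $P$ be their convex hull and $P^+=\operatorname{conv}(P\cup\{0\})$. We compare two populations. In both, $\lambda$ ranges over $[0,1]^T$. In the first, $\xi$ ranges over $P$, and in the second over $P^+$.

At price $y$, the choices of $\lambda$ and $\xi$ separate, and $\xi$ minimizes a linear form $\ell_y$. Both populations choose $\lambda$ by the same fixed rule. They select the lexicographically first minimizing point $\xi^j$, except that the second population selects $0$ when $\ell_y(\xi^j)>0$ for all $j$.

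*The populations are hard to distinguish.* Use the same random seed in all runs. Let $\mathcal E$ be the event that, in the run on $P$, some broadcast price satisfies $\ell_y(\xi^j)>0$ for all $j\le M$. Outside $\mathcal E$, the two runs coincide.

We bound the probability of $\mathcal E$ by a standard leave-one-out argument. Draw another independent point $\xi^{M+1}$, and run the protocol on the hull of all $M+1$ points. At most $n$ points are selected, so by exchangeability the new point is selected with probability at most $n/(M+1)$.

On $\mathcal E$, consider the first price witnessing that event. By symmetry, $\ell_y(\xi^{M+1})\le0$ with conditional probability at least $1/2$. In that case the new point is selected in this round or an earlier one. Thus

$$\Pr(\mathcal E)\le\frac{2n}{M+1}<\frac1{10}.$$

*Every point of $P$ is far from zero.* Let $S$ be any fixed convex combination of $M$ independent uniform variables on $[-1,1]$. Then $\mathbb ES^2\ge1/(3M)$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality gives

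$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac1{3\sqrt M}.$$

The empirical average of $|S|$ is uniformly Lipschitz in the weights, which range over a compact simplex. The law of large numbers therefore holds uniformly in the weights. For large $T$, with probability at least $9/10$,

$$\frac1T\sum_{l\le T}|\xi_l|\ge\frac1{4\sqrt M}\ge\frac t{18}\qquad\text{for all }\xi\in P. \tag{14}$$

*Profiles feasible for $P$ have large regret for $P^+$.* Assume (14). Such a profile has mean $m=x(\lambda,\xi)$ with $\xi\in P$. Let $x^\circ=x(\lambda^\circ,0)$, where $\lambda_l^\circ=1$ if $\xi_l\ge0$ and $\lambda_l^\circ=0$ otherwise. This strategy is feasible for the second population. On block $l\le T$, the vector $F(x^\circ)-c$ is $\Delta/2$ if $\xi_l\ge0$ and $-\Delta/2$ otherwise. By monotonicity, (13) and (14), the average regret in the second population is at least

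$$
\begin{aligned}
(F(m)-c)\cdot(m-x^\circ)&\ge(F(x^\circ)-c)\cdot(m-x^\circ)\\
&\ge\frac1{2\cdot52^2\,T}\sum_{l\le T}\Big(18|\xi_l|\,\|\Delta\|-\Delta\cdot(a-b)\Big)\\
&\ge\frac{\omega(t)}{4\cdot52^2}.
\end{aligned}
$$

A valid protocol outputs a feasible profile for the first population with probability at least $2/3$. On the second population it therefore incurs the displayed regret with probability at least $2/3-1/5>1/3$. This remains true for some fixed choice of the random points. Since $4\cdot52^2<11000$, the theorem follows. ∎

Combining the two bounds gives the main result.

**Theorem 3.** *Let $F$ be a nonconstant pointwise monotone Lipschitz coupling. There is a constant $C_F$ such that, for all $n\ge2$,*

$$\frac{\omega(n^{-1/2})}{11000}\le e_n(F)\le C_F(\log n)^3\,\omega(n^{-1/2}).$$

*If $\omega(t)=\Theta(t^p)$ as $t\to0$ for some $p\in[1,2]$, then $e_n(F)=\Theta(n^{-p/2})$. In that case $\Theta(\epsilon^{-2/p})$ rounds are necessary and sufficient.*

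*Proof.* For $0<\theta\le1$, compress the trajectories $a,b$ in (1) into $[0,\theta^2]$ and set both to zero elsewhere. Norms of differences are multiplied by $\theta$, and their inner products by $\theta^2$. Hence

$$\omega(\theta t)\ge\theta^2\omega(t). \tag{15}$$

Since $f$ is nonconstant, $F$ is nonconstant on the ball of radius $8$. As $\|a-b\|\le16$ in (1), we get $\omega(17)>0$. Thus (15) gives a constant $c_F>0$ with

$$\omega(t)\ge c_Ft^2\qquad(0\le t\le1). \tag{16}$$

For large $n$, apply Theorem 1(iii) with $t=C_0\sqrt{(\log n)/n}$ and $\epsilon=\omega(2t)$. By (16), $\Lambda=O(\log n)$ uniformly in $C_0\ge1$. A sufficiently large $C_0$ therefore keeps the number of rounds below $n$. By (15),

$$\epsilon\le4C_0^2(\log n)\,\omega(n^{-1/2}).$$

This gives the upper bound. Small $n$ are absorbed into $C_F$, since the best responses to $F(0)$ form an $L$-equilibrium.

The lower bound is Theorem 2. For the last assertion, use Theorem 1(i) if $p=1$, and Theorem 1(ii), with $L$ enlarged, if $p>1$. ∎

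## V. Connection to Social Welfare Optimization

The welfare problem in [1] requires $F$ to be the gradient of a convex function. By the Baillon-Haddad theorem [17], an $L$-Lipschitz gradient of a convex function on a Hilbert space is cocoercive with constant $L$. For pointwise couplings, this one consequence of the welfare function decides whether the fastest rate is attainable.

**Theorem 4.** *Let $F$ be a nonconstant pointwise monotone Lipschitz coupling. Then $e_n(F)=\Omega(1/n)$. Moreover, $e_n(F)=O(1/n)$ if and only if $f$ is cocoercive.*

*Proof.* The lower bound follows from Theorem 2 and (16). If $f$ is cocoercive, so is $F$, and Theorem 1(ii) applies with $p=2$.

Conversely, suppose $e_n(F)=O(1/n)$. By Theorem 2, $\omega(n^{-1/2})=O(1/n)$. Since $\omega$ is nondecreasing and $\omega(t)\le16Lt$, there is a constant $C$ with $\omega(t)\le Ct^2$ for all $t\ge0$. Taking $t=\|F(a)-F(b)\|/(2C)$ in (1) gives

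$$\|F(a)-F(b)\|^2\le4C\,(F(a)-F(b))\cdot(a-b)\qquad(\|a\|,\|b\|\le8).$$

Let $a$ and $b$ take any two given values of $E$ on a sufficiently short interval and vanish elsewhere. The length of the interval cancels, so $f$ is cocoercive. ∎

## VI. Case Studies

### A. Linear Prices

Let $f(z)=Az+c$ on $\mathbb R^k$, where $A\ne0$ and $A+A^{\mathsf T}\succeq0$. If $\ker(A+A^{\mathsf T})\subseteq\ker A$, then $|Az|^2\le C\,z\cdot Az$ for some $C$, so $f$ is cocoercive. Otherwise, some unit vector has $z\cdot Az=0$ and $Az\neq0$, so $\omega(t)=\Theta(t)$. The optimal number of rounds is therefore

$$\Theta(1/\epsilon)\ \text{ if }\ker(A+A^{\mathsf T})\subseteq\ker A,\qquad\Theta(1/\epsilon^2)\ \text{ otherwise}.$$

The first case includes every $A$ with positive definite symmetric part, although no welfare function exists when $A$ is nonsymmetric. The $O(1/\epsilon)$ bound also applies to the charging game of [1] with its quadratic stabilizing term removed.

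### B. Every Intermediate Exponent

Let $R$ be the rotation of $\mathbb R^2$ by a right angle. For $q\ge2$, consider the monotone Lipschitz price

$$f(z)=Rz+\min\{1,|z|\}^{q-2}z .$$

Almost everywhere, the symmetric part of its Jacobian is at least $\min\{1,|z|\}^{q-2}I$. At least half of any segment of length $h$ lies at distance $h/4$ or more from the origin. Hence, when $|z-z'|=h$,

$$(f(z)-f(z'))\cdot(z-z')\ge\tfrac12\min\{1,h/4\}^{q-2}h^2 .$$

Now take trajectories with $\|a-b\|=h\le16$. The times at which $|a(s)-b(s)|\ge h/2$ contribute at least $3h^2/4$ to $\|a-b\|^2$. Thus $(F(a)-F(b))\cdot(a-b)\ge c_qh^q$, and

$$\omega(t)\le\sup_{h\ge0}\,(Lth-c_qh^q)=O(t^{q/(q-1)}).$$

Taking $b=0$ and $a$ constant with norm $h\le1$ gives $\omega(t)\ge th-h^q$, which matches this bound after optimizing over $h$. By Theorem 3, the optimal number of rounds is

$$\Theta\big(\epsilon^{-2+2/q}\big).$$

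Together with $f(z)=Rz$, these couplings realize every exponent in $[1,2]$ with only two goods per period.

### C. Couplings Defined Only on a Convex Set

In finite-state games, $x_i$ is a flow of probability distributions, and $F$ may be defined only on such flows. Suppose, in place of Assumption 2, that $F$ is monotone and $L$-Lipschitz on a known closed convex set $\mathcal D$ with $\mathcal X_i\subseteq\mathcal D\subseteq\{\|x\|\le1/2\}$. Let $\Pi$ be the projection onto $\mathcal D$. For $0<\epsilon\le L$, set $\kappa=L^2/\epsilon$ and

$$\tilde F(z)=F(\Pi z)+\epsilon\Pi z+\kappa(z-\Pi z).$$

This map is $3\kappa$-Lipschitz. Write $a-b=h_1+h_2$ with $h_1=\Pi a-\Pi b$. Then $h_1\cdot h_2\ge0$, so

$$(\tilde F(a)-\tilde F(b))\cdot(a-b)\ge\epsilon\|h_1\|^2-L\|h_1\|\|h_2\|+\kappa\|h_2\|^2\ge\tfrac34\kappa\|h_2\|^2 .$$

Also $\|\tilde F(a)-\tilde F(b)\|\le2L+\kappa\|h_2\|$. Hence $\tilde F$ is monotone, and its modulus is at most $2Lt+\kappa t^2/3$. At $t=\epsilon/L$ this is below $3\epsilon$.

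On $\mathcal D$, the maps $F$ and $\tilde F$ differ by at most $\epsilon/2$. Theorem 1(iii) therefore gives an $O(\Lambda^2\epsilon)$-equilibrium of the original game in $O(\Lambda L^2/\epsilon^2)$ rounds.

## VII. Conclusion

For convex agents with bounded strategy sets and a known monotone Lipschitz coupling, a primal-dual method with inertia finds an $\epsilon$-equilibrium in $O(\epsilon^{-2})$ price broadcasts. For pointwise couplings, the modulus $\omega$ determines the optimal worst-case rate up to logarithmic factors, and cocoercivity is exactly the condition for matching the speed of social welfare optimization. It remains open whether the logarithms are needed for irregular moduli, and whether a similar formula holds for proximal responses.
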